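\documentclass[journal, draftcls, onecolumn, 12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newcommand{\JC}{\mathcal{JC}}
\newcommand{\JChat}{\widehat{\mathcal{JC}}_{wtd}}

\begin{document}

\title{Consistency of the Joint Concordance Estimator from a Single Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint concordance index of Ahuja and van der Schaar measures how often a competing risks model both names the right event type and ranks a subject correctly. Their main result is the consistency of a censoring-weighted estimator of this index. Existing proofs of such results use a law of large numbers for overlapping pairs of subjects, followed by a separate argument for the estimated weights. We replace both with one application of the triangle inequality, which reduces the problem to a single pair of subjects. The only limit theorems needed are dominated convergence and the ordinary law of large numbers. The proof allows covariate-dependent censoring, ties, unbounded weights and any finite number of event types. We also prove their other result, that concordance and accuracy do not determine the index, with a two-point example that needs no integration.
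\end{abstract}

\section{Introduction}

\subsection{Motivation}

When a patient faces several possible events, a prognostic model should indicate which event will occur and which patients will experience it first. The joint concordance index [1] scores these two tasks together. Two results in [1] support its use.
\begin{enumerate}
\item \textbf{It carries new information.} The index is not a function of the event-specific concordances and the accuracy [1, Proposition 1].
\item \textbf{It can be estimated under censoring.} If the censoring model is correct, an inverse probability of censoring weighted (IPCW) estimator is consistent [1, Proposition 2].
\end{enumerate}
The second is the main result. Its difficulty is that the terms of the estimator are dependent in two ways: different pairs share subjects, and all pairs share a censoring model fitted to the same sample.

\subsection{Contributions}

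We give a proof that handles both kinds of dependence at once. Fitting the censoring model preserves the symmetry among the subjects. By this symmetry, the mean absolute error of an average over all pairs is at most that of an average over disjoint pairs. The latter is at most the error in the term for one pair plus the error of an ordinary sample mean. This is inequality \eqref{key} below.

We state explicitly the assumptions that [1] leaves implicit, and we correct one indicator in the printed estimator. Section \ref{examples} shows that consistency can fail without these clarifications. For the first result, we replace the two continuous random models of [1] with two tables of four numbers.

\section{Existing Consistency Proofs and Their Limitations}

\subsection{Existing approaches}

IPCW estimators of concordance were studied by Uno et al.\ [2], by Gerds et al.\ [3] under covariate-dependent censoring, and by Wolbers et al.\ [4] under competing risks. The proof in [1] adopts the assumptions of [4]. It expresses both the index and the limit of the estimator through integrals of cumulative incidence functions, and then matches the two expressions. For the passage to the limit it appeals to the law of large numbers and Slutsky's lemma.

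The simplest complete arguments we know concern related statistics: see Fang and Li [5, Appendix A1] for win probabilities and Wang et al.\ [6, Proposition 4.2] for a group-conditional concordance. This approach has three parts.
\begin{enumerate}
\item The true weights cancel the censoring probabilities in expectation. This is the Horvitz--Thompson principle [7], used for censored $U$-statistics in [8].
\item With the true weights, the average over all pairs converges. Since pairs overlap, this takes a variance calculation or a limit theorem for $U$-statistics.
\item A perturbation bound, valid for all pairs at once, replaces the true weights with the fitted ones.
\end{enumerate}

\subsection{Limitations of the existing approaches}

Parts 2 and 3 are separate limit arguments, and part 3 relies on uniform convergence of the fitted censoring model and a uniform bound on the weights. We keep part 1. We need no variance calculation, no uniform perturbation bound, and no limit theorem for $U$-statistics, either with known parameters or with estimated ones as in [9].

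The device we use instead is classical. Hoeffding [10, Section 5] wrote an average over all pairs as a mixture of averages over disjoint pairs and then applied convexity. Using symmetry to reduce a question about a whole sample to a few of its members is also standard in the propagation of chaos [11]. Our simplification is to apply Hoeffding's representation \emph{after} the fitted weights are inserted, although disjoint pairs are then no longer independent.

\section{Joint Concordance Index}

\subsection{Definition}

Subject $i$ has covariates $X_i$, an event time $T_i>0$ and an event type $D_i\in\{1,\dots,K\}$. The subjects are i.i.d., and a horizon $t$ is fixed. A given model supplies a risk $M(x,t,d)$ for each type $d$ and a predicted type $M_c(x,t)$. In all our examples, as in [1], the predicted type is the one with the largest risk. Write
\begin{align*}
R_{ij}&=I\big(T_i\le t \text{ and } (T_i<T_j \text{ or } D_i\ne D_j)\big),\\
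Q_{ij}&=I\big(M(X_i,t,D_i)>M(X_j,t,D_i) \text{ and } M_c(X_i,t)=D_i\big).
\end{align*}
The ordered pair $(i,j)$ is \emph{comparable} if $R_{ij}=1$. We assume $E[R_{12}]>0$, so that the joint concordance
\begin{equation}
\JC(t)=\Pr(Q_{12}=1\mid R_{12}=1)=\frac{E[R_{12}Q_{12}]}{E[R_{12}]}
\label{jc}
\end{equation}
is defined.

\subsection{Relationship with concordance and accuracy}

For $K=2$, let $\mathcal V(t)=[\mathcal C(t,1),\mathcal C(t,2),\mathcal A(t)]$, where
\begin{align*}
\mathcal C(t,d)&=\Pr\big(M(X_1,t,d)>M(X_2,t,d)\mid R_{12}=1,\ D_1=d\big),\\
\mathcal A(t)&=\Pr\big(M_c(X_1,t)=D_1\mid T_1\le t\big).
\end{align*}

\begin{proposition}
\textbf{Concordance and accuracy do not determine the index.}
No function $f:\mathbb R^3\to\mathbb R$ satisfies $\JC(t)=f(\mathcal V(t))$ for all models and distributions.
\end{proposition}

Both propositions of this paper are proved in the Appendix.

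\subsection{The weighted estimator}

Let $C_i$ be the censoring time. We observe $X_i$, $\tilde T_i=\min(T_i,C_i)$, $\Delta_i=I(T_i\le C_i)$ and $\tilde D_i=\Delta_iD_i$ for $i=1,\dots,n$. Let $G(s|x)=\Pr(C_i>s\mid X_i=x)$. Let $\hat G(\cdot|x)$ be a survival function fitted to the sample without regard to the order of the subjects, such as a Kaplan--Meier or Cox estimate. Define
\begin{equation}
\hat w_{ij}=\frac{\Delta_i\,I(\tilde T_i\le t)}{\hat G(\tilde T_i-|X_i)}
\left[\frac{I(\tilde T_i<\tilde T_j)}{\hat G(\tilde T_i|X_j)}
+\frac{\Delta_j\,I(\tilde T_j\le\tilde T_i,\ \tilde D_j\ne\tilde D_i)}{\hat G(\tilde T_j-|X_j)}\right]
\label{weight}
\end{equation}
and
\begin{equation}
\JChat(t)=\frac{\sum_{i\ne j}\hat w_{ij}Q_{ij}}{\sum_{i\ne j}\hat w_{ij}}.
\label{estimator}
\end{equation}
Throughout, a product containing a vanishing indicator is zero. If any other division by zero occurs, the estimator may be given any value.

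This is the estimator of [1, eq.\ (4)], whose sum over event types $d$ has only the term $d=\tilde D_i$. Two details differ from the printed formula.
\begin{enumerate}
\item The factor $\Delta_j$ says that subject $j$ had an \emph{observed} competing event. The printed condition $\tilde D_j\ne d$ also admits censored subjects. The proof in [1] uses our reading (see its eq.\ (18)), and the literal reading is inconsistent (Section \ref{examples}).
\item The left limits and the weak inequality $\tilde T_j\le\tilde T_i$ account for ties. If $\Pr(T_1=T_2)=\Pr(T_1=C_1)=0$, the printed conventions give the same true weights almost surely, and our proof applies to them unchanged.
\end{enumerate}

We make the following assumptions.
\begin{itemize}
\item \textbf{(A1)} The vectors $(X_i,T_i,D_i,C_i)$ are i.i.d., $C_i$ is independent of $(T_i,D_i)$ given $X_i$, and $G(t|X_i)>0$ almost surely.
\item \textbf{(A2)} The fit is consistent for one subject: $\sup_{s\le t}|\hat G(s|X_1)-G(s|X_1)|\to0$ in probability.
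\item \textbf{(A3)} For some $c\in(0,1]$, the event
\[
\Omega_n=\{\hat G(s|X_i)\ge c\,G(s|X_i)\text{ for all } s\le t,\ i\le n\}
\]
has probability tending to one.
\end{itemize}

\begin{proposition}
\textbf{Consistency of the estimator.}
Under (A1)--(A3), $\JChat(t)\to\JC(t)$ in probability as $n\to\infty$.
\end{proposition}

\subsection{Scope of the assumptions}

\textbf{Correct specification.} In [1], censoring is conditionally independent and the censoring model is correctly specified, which is taken to mean that $\hat G$ is consistent. The customary precise form of this hypothesis, together with positivity, is
\begin{equation}
\eta:=\inf_xG(t|x)>0,\qquad
\sup_{x}\sup_{s\le t}|\hat G(s|x)-G(s|x)|\to0\ \text{ in probability}.
\label{usual}
\end{equation}
This gives (A2) and the positivity in (A1). It also gives (A3) with $c=1/2$, since an error of at most $\eta/2$ leaves $\hat G\ge G/2$. Proposition 2 therefore contains the consistency result of [1]. Section \ref{examples} gives a case that it covers and \eqref{usual} does not.

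\textbf{Fits that depend on the order.} For such a fit, renumber the subjects uniformly at random after fitting. This restores the symmetry and leaves \eqref{estimator} unchanged. Assumption (A2) then refers to a randomly chosen subject and still follows from \eqref{usual}. The dominating variable in the proof now varies with $n$, but it has a fixed integrable law, so \eqref{onepair} holds by uniform integrability.

\section{Examples}
\label{examples}

The three examples below explain the form of Proposition 2. None is used in its proof.

\textbf{The factor $\Delta_j$ is needed.} Let $X$ be uniform on $\{1,2\}$, let $T=D=X$ and $t=2$, and let $C$ be independent and uniform on $\{1/2,3\}$. Take $M(x,t,d)=0.2$ if $d=x$ and $0.1$ otherwise. Then $R_{ij}=Q_{ij}=I(X_i\ne X_j)$, so $\JC(t)=1$. With $\hat G=G$, all the weights printed in [1] equal $4$. Read literally, the printed estimator counts two kinds of pairs. Uncensored pairs with $X_i\ne X_j$ have limiting frequency $1/8$, and all have $Q_{ij}=1$. Pairs with $i$ uncensored and $j$ censored have limiting frequency $1/4$, and in the limit half have $Q_{ij}=1$. The literal estimator thus tends to $(1/8+1/8)/(1/8+1/4)=2/3$.

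\textbf{Assumption (A3) cannot be dropped.} Let $X$ and $T$ be independent and uniform on $(0,1)$, with $D=1$, $C=2$ and $t=1$. Take $M(x,t,1)=x$ and $M(x,t,2)=0$, so that $\JC(t)=1/2$. Let $k$ be the subject with the smallest covariate. On $[0,1]$, put $\hat G(\cdot|x)=n^{-2}$ if $x=X_k$ and $\hat G(\cdot|x)=1$ otherwise. Then (A1) holds, and so does (A2), because $\Pr(k=1)=1/n$. The $n-1$ comparable pairs containing $k$ each have weight $n^2$, while all other pairs together weigh less than $n^2$. Hence the estimator is within $1/n$ of the fraction of the other subjects who fail before $k$. This fraction is uniform on $\{0,1/(n-1),\dots,1\}$, so the estimator is inconsistent even though each individual weight converges in probability.

\textbf{Unbounded weights are allowed.} Suppose that $X$ is standard normal and $G(s|x)=\exp(-\Lambda(s)e^{\beta x})$, with $\beta\ne0$ and $0<\Lambda(t)<\infty$, as in the covariate-dependent synthetic setting of [1]. Then $\inf_xG(t|x)=0$, so \eqref{usual} fails. Let $\hat G$ have the same form, with $|\hat\beta-\beta|$ and $\sup_{s\le t}|\hat\Lambda(s)-\Lambda(s)|$ both $O_p(n^{-1/2})$. With probability tending to one, $\max_{i\le n}|X_i|\le2\sqrt{\log n}$. The mean value theorem then gives, for a constant $L$,
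\[
\max_{i\le n}\sup_{s\le t}\big|\log\hat G(s|X_i)-\log G(s|X_i)\big|
=O_p\big(n^{-1/2}e^{L\sqrt{\log n}}\big)=o_p(1).
\]
Thus (A2) and (A3) hold.

\section{Conclusion}

The joint concordance estimator is consistent because the true weight of one pair has the right conditional mean, the fitted weight of that pair converges to it in mean on an event of probability tending to one, and the subjects are treated symmetrically. The step from one pair to all pairs uses nothing about competing risks, so it also applies to other IPCW averages over the pairs of an i.i.d.\ sample.

\section*{Appendix}

\subsection*{Proof of Proposition 1}

As in [1], we use predictions that are independent of the outcome. Let $(T,D)$ have any law under which both event types can occur by time $t$, and let $X$ be independent of it and uniform on $\{1,2\}$. Define the risks $(M(x,t,1),M(x,t,2))$ as follows.
\begin{center}
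\begin{tabular}{|c|c|c|}
\hline
 & $x=1$ & $x=2$\\ \hline
Model 1 & $(0.2,\ 0.1)$ & $(0.1,\ 0.2)$\\
Model 2 & $(0.4,\ 0.3)$ & $(0.1,\ 0.2)$\\ \hline
\end{tabular}
\end{center}
Both models predict $M_c(x,t)=x$, and for each event type both rank one value of $x$ strictly above the other. So both have $\mathcal V(t)=[1/4,1/4,1/2]$.

In Model 1, $Q_{12}=I(X_1=D_1\ne X_2)$, so $\JC(t)=1/4$. In Model 2, $Q_{12}$ is the same when $D_1=1$. It vanishes when $D_1=2$, because a subject predicted to have type 2 has the lower risk of type 2. Hence Model 2 has $\JC(t)=\frac14\Pr(D_1=1\mid R_{12}=1)<\frac14$. \hfill QED

\subsection*{Proof of Proposition 2}

We use two textbook facts [12]: dominated convergence for variables that converge in probability, and the law of large numbers in the form $E|m^{-1}\sum_{k\le m}\xi_k-E\xi_1|\to0$ for i.i.d.\ integrable $\xi_k$.

Let $w_{ij}$ be \eqref{weight} with $G$ in place of $\hat G$. Let $q_{ij}$ stand for $Q_{ij}$ (for the numerator) or for $1$ (for the denominator), and put
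\[
h_{ij}=w_{ij}q_{ij},\qquad \hat h_{ij}=\hat w_{ij}q_{ij}I(\Omega_n),\qquad \mu=E[R_{12}q_{12}].
\]

\textbf{One pair.} By \eqref{weight},
\[
w_{12}=R_{12}\,\frac{I(C_1\ge T_1)}{G(T_1-|X_1)}\times
\begin{cases}
I(C_2>T_1)/G(T_1|X_2) & \text{if } T_1<T_2,\\
I(C_2\ge T_2)/G(T_2-|X_2) & \text{if } T_2\le T_1.
\end{cases}
\]
Given $(X_i,T_i,D_i)_{i=1,2}$, the two censoring indicators are independent by (A1), and each is divided by its probability, which is positive when $R_{12}=1$. So $w_{12}$ has conditional mean $R_{12}$. In particular $w_{12}$ is integrable and $Eh_{12}=\mu$.

By (A2), which holds for subject 2 by symmetry, $\hat w_{12}\to w_{12}$ in probability. By (A3), $\hat h_{12}\to h_{12}$ in probability and $0\le\hat h_{12}\le c^{-2}w_{12}$. Dominated convergence gives
\begin{equation}
E|\hat h_{12}-h_{12}|\to0.
\label{onepair}
\end{equation}

\textbf{All pairs.} Let $m=\lfloor n/2\rfloor$. As $\pi$ ranges over the permutations of the subjects, $(\pi(2k-1),\pi(2k))$ visits every ordered pair equally often, so
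\[
U_n:=\frac1{n(n-1)}\sum_{i\ne j}\hat h_{ij}
=\frac1{n!}\sum_\pi\Big(\frac1m\sum_{k=1}^m\hat h_{\pi(2k-1),\pi(2k)}\Big).
\]
Permuting the subjects preserves the law of the sample and changes neither $\hat G$ nor $\Omega_n$. Hence the $n!$ inner averages have a common law, and so do the differences $\hat h_{ij}-h_{ij}$. The triangle inequality gives
\begin{equation}
E|U_n-\mu|
\le E\Big|\frac1m\sum_{k=1}^m\hat h_{2k-1,2k}-\mu\Big|
\le E|\hat h_{12}-h_{12}|+E\Big|\frac1m\sum_{k=1}^m h_{2k-1,2k}-\mu\Big|.
\label{key}
\end{equation}
The first term on the right tends to zero by \eqref{onepair}. The second does too, because $h_{12},h_{34},\dots$ are i.i.d.\ with mean $\mu$.

Since $\Pr(\Omega_n)\to1$, the numerator and denominator of \eqref{estimator}, divided by $n(n-1)$, converge in probability to $E[R_{12}Q_{12}]$ and $E[R_{12}]>0$. Their ratio converges to \eqref{jc}. \hfill QED

\section*{References}
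\small

[1] Ahuja, K., \& van der Schaar, M. (2018). Joint concordance index. arXiv:1810.11207.

[2] Uno, H., Cai, T., Pencina, M. J., D'Agostino, R. B., \& Wei, L. J. (2011). On the C-statistics for evaluating overall adequacy of risk prediction procedures with censored survival data. Statistics in Medicine, 30(10), 1105--1117.

[3] Gerds, T. A., Kattan, M. W., Schumacher, M., \& Yu, C. (2013). Estimating a time-dependent concordance index for survival prediction models with covariate dependent censoring. Statistics in Medicine, 32(13), 2173--2184.

[4] Wolbers, M., Blanche, P., Koller, M. T., Witteman, J. C. M., \& Gerds, T. A. (2014). Concordance for prognostic models with competing risks. Biostatistics, 15(3), 526--539.

[5] Fang, X., \& Li, F. (2026). Making censored pairs count: conditional tie weighting for win statistics with hierarchical survival endpoints. arXiv:2605.26507.

[6] Wang, H., Bhattacharya, R., Henao, R., Wojdyla, D., Hong, C., \& Engelhard, M. (2026). Towards fair predictions: group conditional concordance index to quantify fairness in time-to-event prognostication. arXiv:2606.16872.

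[7] Horvitz, D. G., \& Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. Journal of the American Statistical Association, 47(260), 663--685.

[8] Datta, S., Bandyopadhyay, D., \& Satten, G. A. (2010). Inverse probability of censoring weighted U-statistics for right-censored data with an application to testing hypotheses. Scandinavian Journal of Statistics, 37(4), 680--700.

[9] Iverson, H. K., \& Randles, R. H. (1989). The effects on convergence of substituting parameter estimates into U-statistics and other families of statistics. Probability Theory and Related Fields, 81(3), 453--471.

[10] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 58(301), 13--30.

[11] Sznitman, A.-S. (1991). Topics in propagation of chaos. In \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Mathematics 1464, 165--251. Springer.

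[12] Williams, D. (1991). Probability with Martingales. Cambridge University Press.

\end{document}
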